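\documentclass{article}

\usepackage[round,comma]{natbib}
\usepackage{fullpage}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}[1]{\mathbb E \left[#1\right]}
\newcommand{\Ei}[1]{\mathbb E_i \left[#1\right]}
\newcommand{\lr}[1]{\left(#1\right)}
\newcommand{\II}{\mathds 1}

\title{Advice-Efficient Prediction by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In advice-efficient prediction a player competes with the best of $N$ experts while consulting only $M$ of them per round. Seldin, Bartlett, and Crammer gave an algorithm whose expected regret is at most $2\sqrt{\frac{N}{M}T\ln N}$ at every horizon $T$. We give a short, self-contained proof for the same algorithm with the same constant. It is a single induction, which shows that an exponential moment of the estimated regret never exceeds $N$.
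\end{abstract}

\section{Motivation}

When advice is costly, one wants to know how much is lost by consulting only a few experts at a time. \citet{SBC13} showed that consulting $M$ out of $N$ multiplies the usual regret bound by $\sqrt{N/M}$, and \citet{SBCA14} showed that this rate is optimal up to a logarithmic factor. The original proof imports a general inequality for exponential weights, solves a constrained optimization problem to control its second-order term, and then sums that term over the rounds. We show that the second-order term need not be accumulated at all: on each round, the decrease in the learning rate pays for it.

\section{Setting and Notations}

We keep the notation of \citet{SBC13}. There are $N \geq 2$ experts, a budget $M \in \{1,\dots,N\}$, and an arbitrary loss function $\ell: {\cal X} \times {\cal Y} \rightarrow [0,1]$. On round $i$ expert $h$ holds advice $\psi_i^h \in {\cal X}$, and the player may look at the advice of $M$ experts. The player chooses $X_i \in {\cal X}$, sees the outcome $y_i \in {\cal Y}$, and pays $L_i = \ell(X_i,y_i)$. We abbreviate $\ell_i^h = \ell(\psi_i^h,y_i)$. The advice and outcomes are arbitrary fixed sequences (see Section \ref{sec:ext} for adaptive ones). We write $\mathbb E_i$ for expectation conditioned on the first $i-1$ rounds.

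\section{Main Result}

Algorithm \ref{algo:main}, its learning rate, and Theorem \ref{thm:main} are those of \citet{SBC13}.

\begin{algorithm}[t]
Set $\hat L_0(h) = 0$ for every $h$.\\
\For{$i = 1,2,\dots$}{
Set
\[
\eta_i = \sqrt{\frac{M \ln N}{iN}}, \qquad
q_i(h) = \frac{e^{-\eta_i \hat L_{i-1}(h)}}{\sum_{h'} e^{-\eta_i \hat L_{i-1}(h')}}.
\]
Draw $H_i \sim q_i$, consult this expert, play $X_i = \psi_i^{H_i}$, and see $y_i$.\\
Consult a uniformly random set of $M-1$ of the other $N-1$ experts.\\
Let $\II_i^h$ indicate that $h$ is one of the $M$ consulted experts. For every $h$ set
\[
p_i(h) = q_i(h) + (1-q_i(h))\frac{M-1}{N-1}, \qquad
L_i^h = \frac{\ell_i^h \, \II_i^h}{p_i(h)}, \qquad
\hat L_i(h) = \hat L_{i-1}(h) + L_i^h.
\]
}
\caption{The algorithm of \citet{SBC13}.}
\label{algo:main}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For every $T \geq 1$, Algorithm \ref{algo:main} satisfies
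\[
\E{\sum_{i=1}^T L_i} - \min_h \sum_{i=1}^T \ell_i^h \leq 2\sqrt{\frac{N}{M} T \ln N}.
\]
\end{theorem}

The original proof quotes a pathwise regret inequality from the analysis of EXP3 by \citet{Bub10}; see also \citet[Theorem 3.1]{BCB12}. The shortest derivations of such inequalities that we know handle the changing learning rate by Jensen's inequality \citep{KV05,GO07,CZ10,REGK14}, and \citet{KNV16} use this method with estimated losses. Closest to our proof is the full-information induction of \citet{CZ10}, as presented by \citet{Che10}, whose potential contains the running sum of the learning rates. \citet{Kal14} obtains the same rate by sampling blocks of experts and tuning to a known horizon, but that is a different algorithm.

We borrow the induction with a Jensen step from \citet{CZ10}, and we use two other familiar ideas, both proved below in the form needed. One is the convexity of an importance-sampling second moment in the sampling distribution \citep[e.g.,][Theorem 3]{HO14}. The other is the exponential bound for the lower tail of a nonnegative variable \citep[e.g.,][]{Mau03}.

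The simplification has two sources. First, we run the induction in expectation and keep the potential below $N$, where \citet{Che10} keeps it below $1$. At this level the Jensen step gains a factor of at least $N^{1/(2i)}$, which cancels the cost of round $i$. This removes the pathwise regret inequality, the cumulative second-order term, and the summation of learning rates. Second, we observe that $p_i/M$ is a mixture of $q_i$ and the uniform distribution. This replaces the Lagrangian, its derivatives, and the separate cases $M=1$ and $M=N$ in the appendix of \citet{SBC13}. Unlike the pathwise inequalities, our lemma is specific to the learning rate of the theorem.

\section{Analysis}

Let $\mu_i = \sum_h q_i(h)\ell_i^h = \Ei{L_i}$, and let $R_i^h = \sum_{j=1}^i (\mu_j - L_j^h)$ be the estimated regret against expert $h$. Since $\Ei{\II_i^h} = p_i(h)$, we have $\Ei{L_i^h} = \ell_i^h$ and $\Ei{(L_i^h)^2} \leq 1/p_i(h)$.

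\begin{lemma}
\label{lem:moment}
For every $i \geq 1$,
\[
Z_i := \E{\frac{1}{N}\sum_h e^{\eta_i R_i^h}} \leq N.
\]
\end{lemma}

\begin{proof}
The vector $p_i/M$ sums to one and is a nonnegative combination of $q_i$ and the uniform distribution, so it is a mixture of the two. The convex function $r \mapsto \sum_h q_i(h)/r(h)$ equals $N$ at both of them. Hence $\sum_h q_i(h)/p_i(h) \leq N/M$.

Using $e^{-x} \leq 1 - x + x^2/2$ for $x \geq 0$, and then $1 + x \leq e^x$, we get
\[
\Ei{\sum_h q_i(h)\, e^{\eta_i(\mu_i - L_i^h)}}
\leq e^{\eta_i\mu_i}\lr{1 - \eta_i\mu_i + \frac{\eta_i^2 N}{2M}}
\leq \exp\lr{\frac{\eta_i^2 N}{2M}} = N^{1/(2i)}.
\]
Now $q_i(h)$ is proportional to $e^{\eta_i R_{i-1}^h}$. Multiplying by $\frac{1}{N}\sum_h e^{\eta_i R_{i-1}^h}$, which is determined by the first $i-1$ rounds, and taking expectations therefore gives
\[
Z_i \leq N^{1/(2i)}\; \E{\frac{1}{N}\sum_h e^{\eta_i R_{i-1}^h}}.
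\]
For $i = 1$ the right-hand side is $\sqrt N$. For $i > 1$ put $\alpha = \eta_i/\eta_{i-1} = \sqrt{1 - 1/i} \leq 1 - 1/(2i)$. Jensen's inequality for the concave function $x^\alpha$ and the induction hypothesis give
\[
Z_i \leq N^{1/(2i)} Z_{i-1}^{\alpha} \leq N^{1/(2i) + \alpha} \leq N. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For every $h$, Jensen's inequality and Lemma \ref{lem:moment} give
\[
\E{\sum_{i=1}^T \lr{L_i - \ell_i^h}} = \E{R_T^h}
\leq \frac{\ln \E{e^{\eta_T R_T^h}}}{\eta_T}
\leq \frac{\ln (N^2)}{\eta_T} = 2\sqrt{\frac{N}{M} T \ln N}. \qedhere
\]
\end{proof}

\section{Easy Extensions}
\label{sec:ext}

The proof of Theorem \ref{thm:main} is complete. We record three by-products.

\begin{enumerate}
\item The advice and outcome of round $i$ may depend on the first $i-1$ rounds. They are then constants under $\mathbb E_i$, so the proof is unchanged and bounds $\max_h \E{\sum_{i=1}^T (L_i - \ell_i^h)}$.

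\item The observations enter only through the probabilities $p_i(h)$. The proof applies to any scheme in which $p_i/M$ is a mixture of $q_i$ and the uniform distribution, for a fixed real $M > 0$. An example is a bandit game in which each unplayed arm reveals its loss with a known probability $\rho$, where $M = 1 + (N-1)\rho$.

\item \citet{SBC13} remark that a high-probability bound can be derived, and Lemma \ref{lem:moment} yields one. Let $M \geq 2$, $\delta \in (0,1)$, and $\eta = \eta_T$. With probability at least $1-\delta$,
\[
\sum_{i=1}^T L_i - \min_h \sum_{i=1}^T \ell_i^h \leq \frac{6\ln N + 3\ln(3/\delta)}{\eta}.
\]
We may assume $\eta \leq M/(2N)$, since otherwise $2(\ln N)/\eta = 2\eta NT/M > T$. As $p_i(h) \geq M/(2N)$, both $\eta L_i$ and $\eta L_i^h$ lie in $[0,1]$. Their conditional second moments are at most $(\ln N)/T$ and $2(\ln N)/T$, respectively. Any $Y \in [0,1]$ satisfies $e^Y \leq 1 + Y + Y^2$, and hence $\Ei{e^{Y - \mathbb E_i Y}} \leq e^{\mathbb E_i [Y^2]}$.

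Write the regret against $h$ as $A + R_T^h + B^h$, where $A = \sum_{i=1}^T (L_i - \mu_i)$ and $B^h = \sum_{i=1}^T (L_i^h - \ell_i^h)$. Iterating the last inequality over the rounds for $A$ and $B^h$, and using Lemma \ref{lem:moment} for $R_T^h$, gives
\[
\E{e^{\eta A}} \leq N, \qquad \E{\sum_h e^{\eta R_T^h}} \leq N^2, \qquad \E{\sum_h e^{\eta B^h}} \leq N^3.
\]
The claim follows by applying Markov's inequality to each with failure probability $\delta/3$.
\end{enumerate}

\end{document}
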